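# Deconvolution of a mutation effects distribution on branching lineages: polynomial rates under normal error, and phase transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mutation effect is zero with probability $p$ and is otherwise drawn from a density $f$. When independent effects are measured with normal error, $p$ and $f$ can be estimated only at logarithmic rates. We study the problem when the effects accumulate along a $d$-ary genealogy whose last generation has $n$ members, each individual being measured once with normal error of known variance. Let $f$ have Sobolev smoothness $\alpha>1/2$ and bounded second moment, and let $p$ range over $[p_-,p_+]\subset(0,1)$. If $dp_-^2>1$, then at every noise level the minimax integrated squared error for $f$ has exact order $n^{-2\alpha/(2\alpha+2\beta+1)}$, where $\beta=\log d/\log(dp_-)$. The minimax squared error for $p$ is then $n^{-(2\alpha+1)/(2\alpha+2\beta)+o(1)}$. The same rates hold for $dp_->1$ when the noise is below a fixed level, and no polynomial rate is possible for $dp_-\le1$. For large $d$, $\alpha\ge1$ and a fixed noise level, the change from logarithmic to polynomial rates occurs at $p_-\asymp d^{-3/4}$, up to a factor $(\log d)^{1/2}$.

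**Keywords:** deconvolution; discrete component; measurement error; minimax rate; reconstruction on trees; virus fitness

**AMS Subject Classification:** 62G07; 62G20; 60J80; 62P10

## 1. Introduction

How often do mutations change fitness, and by how much? Lee, Shen, Burch and Marron [1] posed this question as a deconvolution problem, motivated by the virus lineages of [2]. In their model the effect $X$ has the law

$$P_X=p\,\delta_0+(1-p)f,\tag{1}$$

where the pointmass represents silent or absent mutations, and $X$ is seen only through measurement error. The same model was introduced for normal errors in [3].

For independent observations with normal error, the answer is discouraging. Gugushvili, van Es and Spreij [4] showed that, over Sobolev classes of order $\alpha$, the minimax squared errors are $(\log n)^{-\alpha}$ for $f$ and $(\log n)^{-\alpha-1/2}$ for $p$. This parallels Fan's theorem [5]. The sieve estimators of [6] improve the treatment of boundaries in the same model.

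Mutation effects, however, are inherited. When a lineage branches, the silent steps create clones of individuals with exactly the same fitness. These are replicates, although nobody is told which individuals belong to which clone. In this paper we determine how much they are worth.

Consider the complete $d$-ary tree, $d\ge2$, with generations $0,\dots,g$, and put $n=d^g$. There are fewer than $2n$ vertices. The root has value $0$, and

$$S_v=S_{\mathrm{parent}(v)}+X_v,\qquad Y_v=S_v+Z_v.\tag{2}$$

The $X_v$ have law (1), the $Z_v$ are $\mathcal N(0,\sigma^2)$ with known $\sigma>0$, and all are independent. We observe the $Y_v$, and $g\to\infty$ with everything else fixed.

Write $\varphi$ for characteristic functions. Fix $0<p_-<p_+<1$ and $\alpha>1/2$. Let $\Theta$ be the set of laws (1) with

$$p_-\le p\le p_+,\qquad \int(1+t^2)^\alpha|\varphi_f(t)|^2dt\le L,\qquad\int x^2f(x)\,dx\le L.$$

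We take $L$ so large that the standard normal density satisfies both bounds strictly. The minimax risks are

$$R_f=\inf_{\hat f}\sup_\Theta E\|\hat f-f\|_2^2,\qquad R_p=\inf_{\hat p}\sup_\Theta E(\hat p-p)^2 .$$

Put $\lambda=dp_-$ and, when $\lambda>1$, $\beta=\log d/\log\lambda>1$. We consider five conditions.

- **(A1)** $dp_-^2>1$.
- **(A2)** $dp_->1$ and $\sigma\le\sigma_0$.
- **(A3)** $\alpha\ge1$, $d\ge d_0$ and $p_-\ge C_0d^{-3/4}(\log d)^{1/2}$.
- **(B1)** $dp_-<1$.
- **(B2)** $dp_-^2(d+\sigma^{-2})^{1/2}\le c_0$.

Here $\sigma_0>0$ depends on $d,p_-,\alpha,L$, the constants $d_0,C_0$ depend only on $L$, and $c_0>0$ is absolute. Our main results are the last two rows of the following table.

| Setting | $R_f$ | $R_p$ |
|---|---|---|
| Independent observations [4] | $(\log n)^{-\alpha}$ | $(\log n)^{-\alpha-1/2}$ |
| Model (2) under (B1) or (B2) | $\asymp(\log n)^{-2\alpha}$ | $\asymp(\log n)^{-2\alpha-1}$ |
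| Model (2) under (A1), (A2) or (A3) | $\asymp n^{-2\alpha/(2\alpha+2\beta+1)}$ | $n^{-(2\alpha+1)/(2\alpha+2\beta)+o(1)}$ |

The last row has the exponents that [4] obtained for *ordinary smooth* errors of order $\beta$. The reason is a power law for clone sizes, of the kind familiar from the Luria–Delbrück experiment [7]. Resolution $h$ requires a clone with about $h^{-2}$ members, and there are about $nh^{2\beta}$ such clones. The difficulty is to exploit them without knowing them.

Estimation for Markov chains on trees has been studied with exactly observed states, see [8,9]. Our arguments are closer to the theory of reconstruction on trees, where $dp^2=1$ is the Kesten–Stigum threshold [10] and $dp=1$ is the percolation threshold. For finite state spaces, reconstruction can succeed below the Kesten–Stigum threshold [11], but not under sufficiently heavy noise [12]. Noisy reconstruction with a growing alphabet is studied in [13], and estimated ancestral states are used to learn latent trees in [14]. Here we need more than a nontrivial correlation with the ancestor. Its real value must be located to the precision that known clones would give, under an unknown nonparametric law. We know of no earlier minimax rates for model (2).

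Section 2 constructs the estimators and states the results. Section 3 relates them to virus lineages, and Section 4 contains the proofs.

## 2. The estimators and their asymptotic properties

The densities in $\Theta$ are bounded by a common constant $B$. Their characteristic functions are uniformly Lipschitz and square integrable against $(1+t^2)^\alpha$, so they tend to zero uniformly. By the Kolmogorov–Riesz theorem, $\Theta$ is compact in total variation.

### 2.1. Locating an ancestor

A *locator of depth $k$* is a possibly randomised rule that uses the $d^k$ measurements $k$ generations below a vertex $v$. It returns a real number or is void. Adding a constant to the measurements must add the same constant to the output. The output is therefore $S_v+\eta$, where the error $\eta$ is independent of $S_v$. Laws of locator errors are sub-probability measures, and void outputs contribute zero to all averages.

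A locator with a known radius $\rho\le\varepsilon$ is an *$\varepsilon$-seed with constant $q_0$* if, for some $b$ that need not be known,

$$P(|\eta-b|\le\rho)\ge q_0,\qquad \sup_xP(|\eta-b|>\rho,\ |\eta-x|\le\rho)\le\varepsilon.\tag{3}$$

For small $\sigma$, the measurement $Y_v$ itself is an $\varepsilon$-seed with $\rho=\varepsilon$ and $q_0=1/2$. The first lemma provides seeds at any noise level.

**Lemma 1.** *Assume (A1) or (A3). There is $q_0>0$ such that, for every $\varepsilon>0$, a locator can be selected from a fixed finite family so that it is an $\varepsilon$-seed with constant $q_0$ with probability $1-O(1/n)$, uniformly over $\Theta$. The selection uses only the subtree of one child of the root.*

Everything else will be computed from the subtree of another child. The second lemma is the main step. It refines a seed by repeatedly merging nearby candidate values.

**Lemma 2.** *Let $\lambda>1$ and $q_0>0$. There is $\varepsilon>0$, depending only on $d,p_-,B,q_0$, with the following property. From an $\varepsilon$-seed with constant $q_0$ one can construct, without knowing $(p,f)$, locators $\hat S_k$ of every large depth $k$ whose errors satisfy, for some constants $b_k$,*

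$$\mathrm{Law}(\eta_k-b_k)=\nu_0+f*\nu_1+\nu_2 .\tag{4}$$

*Here $\nu_0$ and $\nu_1$ are nonnegative with total mass at most one together, and $\nu_2$ is signed. With $\bar h_k=\lambda^{-k/2}e^{C\sqrt k}$,*

$$\nu_0(\mathbb R)\ge c,\quad \int x^2d\nu_0\le C\lambda^{-k},\quad \operatorname{supp}\nu_0\subset[-\bar h_k,\bar h_k],\quad\|\nu_2\|\le\bar h_k .$$

*The constants are uniform over the members of $\Theta$ for which (3) holds.*

The level $\sigma_0$ in (A2) is chosen so that $Y_v$ is a seed for this $\varepsilon$, with $q_0=1/2$.

### 2.2. Estimation of the continuous component

The law of $\eta_k$ is unknown, but the tree supplies a sample of pure errors. For a vertex $u$ in generation $g-k-2$, take two children $v,v'$ of $u$ and a child $w$ of $v$. Put

$$D_u=\hat S_k(w)-\hat S_k(v'),\qquad D_u^\circ=\hat S_k(v)-\hat S_k(v').$$

These give $N\asymp nd^{-k}$ independent and identically distributed pairs. If $G$ is the law of $D_u^\circ$, then $D_u$ has law $G*P_X$, and $\varphi_G(t)=|\varphi_X(t)|^2|Ee^{it\eta_k}|^2$.

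By (4), $|Ee^{it\eta_k}|\ge c-Ct^2\lambda^{-k}-|\varphi_f(t)|-\bar h_k$. Hence there are constants $\kappa,t_0,c'>0$ such that, for all large $k$,

$$\varphi_G(t)\ge\kappa\qquad\text{for }t_0\le|t|\le c'\lambda^{k/2}.\tag{5}$$

As in deconvolution with an estimated error law [15,16], define

$$\hat\varphi_k(t)=\frac{N^{-1}\sum_ue^{itD_u}}{\max\{N^{-1}\sum_u\cos(tD_u^\circ),\ \kappa/2\}} .\tag{6}$$

For large $|t|$, let $\hat\varphi(t)=\hat\varphi_k(t)$ with the least $k$ such that $|t|\le c'\lambda^{k/2}$. On the remaining bounded interval, let $\hat\varphi(t)$ be the average of $e^{it(Y_v-Y_{\mathrm{parent}(v)})}/\varphi_Z(t)^2$ over $\asymp n$ vertex-disjoint edges. Following the inversion scheme of [1,3], put

$$\tilde p=\frac1T\int_T^{2T}\operatorname{Re}\hat\varphi(t)\,dt,\qquad \hat f(x)=\frac1{2\pi}\operatorname{Re}\int_{-T}^Te^{-itx}\,\frac{\hat\varphi(t)-\tilde p}{1-\tilde p}\,dt.\tag{7}$$

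All estimators of $p$ are truncated to $[p_-,p_+]$, and $\hat f$ is projected onto a fixed $L^2$ ball containing the class.

**Theorem 1.** *Assume (A1), (A2) or (A3), and take $T=n^{1/(2\alpha+2\beta+1)}$. Then*

$$\sup_\Theta E\|\hat f-f\|_2^2\le Cn^{-2\alpha/(2\alpha+2\beta+1)}.$$

*Remark 1.* Under (A1) or (A2), the proof uses $\alpha>1/2$ only to bound $f$. Theorem 1 therefore holds for every $\alpha>0$ if $\|f\|_\infty\le B$ is added to the class. This includes exponential densities, with their jump at zero.

### 2.3. Estimation of the pointmass

The estimator $\tilde p$ converges at a polynomial rate. To reach the optimal exponent, we correct a crude estimator one frequency band at a time.

Fix $\delta>0$ and an integer $J>1/\delta$. Let $\psi$ be smooth, real, even and supported on $1\le|t|\le2$, with $\int\psi=1$ and $\int t^i\psi=0$ for $1\le i<J$. Put $\psi_j(t)=2^{-j}\psi(2^{-j}t)$, and let $k(j)$ be the least $k$ with $\lambda^{k/2}\ge2^{j(1+\delta)}$. For a large constant $j_0$, and $2^{j_1}\asymp n^{1/\{2\alpha+2\beta(1+\delta)\}}$, define

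$$\hat p=\operatorname{Re}\Big\{\int\psi_{j_0}\hat\varphi+\sum_{j=j_0+1}^{j_1}\int(\psi_j-\psi_{j-1})\,\hat\varphi_{k(j)}\Big\}.$$

**Theorem 2.** *Assume (A1), (A2) or (A3). For every $\delta>0$,*

$$\sup_\Theta E(\hat p-p)^2\le C_\delta\, n^{-(2\alpha+1)/\{2\alpha+2\beta(1+\delta)\}}.$$

### 2.4. Optimality and phase transitions

**Theorem 3.** *If $dp_->1$, then for every $\sigma>0$,*

$$R_f\ge cn^{-2\alpha/(2\alpha+2\beta+1)},\qquad R_p\ge cn^{-(2\alpha+1)/(2\alpha+2\beta)}.$$

**Theorem 4.** *For all $d,p_-,\sigma$ we have $R_f\le C(\log n)^{-2\alpha}$ and $R_p\le C(\log n)^{-2\alpha-1}$. Under (B1) or (B2), both bounds are of exact order. If $dp_-=1$, then $R_f\ge c(\log n)^{-4\alpha}$ and $R_p\ge c(\log n)^{-4\alpha-2}$.*

The next statement follows directly, with $c_0'=(c_0/\sqrt2)^{1/2}$.

**Corollary 1.**

1. *The risks decay polynomially at some positive noise level if and only if $dp_->1$.*
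2. *Let $\alpha\ge1$, $d\ge d_0$ and $\sigma\ge d^{-1/2}$. The rates are logarithmic for $p_-\le c_0'd^{-3/4}$, and polynomial for $p_-\ge C_0d^{-3/4}(\log d)^{1/2}$.*
3. *Let $1/d<p_-\le c_0'd^{-3/4}$, which is a nonempty range for large $d$. The rates are polynomial for $\sigma\le\sigma_0$, and logarithmic for $\sigma\ge d^{-1/2}$.*

*Remark 2.* The exponent $3/4$ has a simple explanation. Averaging locates each child of a vertex to within about $d^{-1/2}$. A window of that width around the parent's value contains about $dp$ unmutated children and $d^{1/2}$ mutated ones. The former stand out from the fluctuations of the latter when $dp\gg d^{1/4}$. There is no conflict with [12], because the eigenvalues $\varphi_X(t)$ of our chain are close to one at low frequencies.

*Remark 3.* We do not determine the exact phase boundary within $1/d<p_-\le d^{-1/2}$, the exact rate at $dp_-=1$, or the $n^{o(1)}$ factor in $R_p$. The estimators use $\alpha$, $L$ and $p_\pm$. The lower bounds use densities supported on the whole line.

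## 3. Application to the design of virus-lineage experiments

The estimates of $p$ reported in [1] for the data of [2] are $0.9363$ and $0.9027$. Those lineages did not branch. Suppose instead that two plaques are propagated from each plaque, and that model (2) holds with $p_-=0.9$. Then $dp_-^2=1.62$, so (A1) holds however noisy the fitness measurement is, and $\beta\approx1.18$.

For $\alpha=2$, the risks decay polynomially, with exponents about $0.54$ for $f$ and $0.79$ for $p$. The corresponding rates for independent observations are $(\log n)^{-2}$ and $(\log n)^{-5/2}$. These are asymptotic statements. Our constants are not optimised, and we make no claim about performance at present sample sizes.

## 4. Theoretical proofs

A *clone* is a connected component left after deleting the edges with $X_v\ne0$. Its members share a value $S_{\mathcal C}$. Given which edges are silent, the difference between the values of two distinct clones has a density bounded by $B$. We use this fact repeatedly.

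**Lemma 3.** *Let $\lambda>1$, $p\ge p_-$ and $\mu=(dp)^\ell$. Let $N_\ell$ be the number of members of the root's clone in generation $\ell$, and $N_\ell^*$ the largest such number for any other clone. Mark the vertices of generation $\ell$ independently with probability $q$, and let $M$ count the marked members of the root's clone.*

*(a) $\|N_\ell\|_s\le C_s\mu$ for every $s\ge2$.*

*(b) If $q\mu\ge1$, then $EM^2\le C(q\mu)^2$ and $P(M\ge q\mu/2)\ge c_1$.*

*(c) If $q\ge q_*>0$ and $\ell$ is large, then $P(M\ge q\mu/2>N_\ell^*)\ge c_2$.*

*The constants depend only on $d,p_-$ and, where they occur, $s$ and $q_*$.*

*Proof.* The Marcinkiewicz–Zygmund inequality gives $\|N_{j+1}\|_s\le dp\|N_j\|_s+C\|N_j\|_s^{1/2}$, and (a) follows by iteration. Part (b) follows from $EM^2\le q^2EN_\ell^2+q\mu$ and the Paley–Zygmund inequality.

For (c), condition on all edges in the first $j$ generations being silent. This has probability bounded below and only increases $M$. By (a), the conditional probability that $N_\ell^*\ge q\mu/2$ is at most $C\sum_{i>j}d^i\lambda^{-si}$. For fixed $s>\max(\beta,2)$ and a large fixed $j$, this is less than $c_1/2$. ∎

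### Proof of Lemma 1

We first construct seeds for a known member of $\Theta$. We take $S_v=0$ throughout.

*Case (A1).* For $t\in[T,2T]$, consider the noisy version of the additive martingale [17],

$$V_k(t)=\{d\varphi_X(t)\}^{-k}\varphi_Z(t)^{-1}\sum_we^{itY_w},$$

where $w$ runs over the descendants at depth $k$. Then $EV_k(t)=1$, and $R_k(t,t')=EV_k(t)\overline{V_k(t')}$ satisfies

$$R_{k+1}=1-\frac1d+\frac{\varphi_X(t-t')}{d\,\varphi_X(t)\overline{\varphi_X(t')}}\,R_k .$$

We have $\varphi_X(t)\to p$ and $dp^2>1$. Given $\varepsilon'\in(0,1)$, we can therefore take $T$ large, and then $k$ large, so that $|R_k(t,t')-\varphi_\Gamma(t-t')|\le\varepsilon'$, where

$$\Gamma=(1-1/d)\sum_{j\ge0}(dp^2)^{-j}P_X^{*j}.$$

This measure has mass at most $K=\{1-1/(dp_-^2)\}^{-1}$. It consists of an atom at zero and a density bounded by $KB$.

Define the random measure

$$\Xi(ds)=\frac1{2\pi T}\Big|\int_T^{2T}e^{-its}V_k(t)\,dt\Big|^2ds .$$

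Draw the output from $\Xi/\max\{1,\Xi(\mathbb R)\}$, and be void with the remaining probability. This is a locator. Plancherel's identity gives $E\,\Xi(\mathbb R)\le K+1$.

The density of $E\,\Xi$ is at most $F_T*\Gamma+\varepsilon'T$, where $F_T(s)=2\sin^2(Ts/2)/(\pi Ts^2)$ is the Fejér density. With $b=0$ and $\rho=A/T$, the supremum in (3) is thus at most

$$2K/A+2KBA/T+2A\varepsilon'.$$

This and $\rho$ are at most $\varepsilon$ if we choose $A\ge1$ large, then $\varepsilon'$ small, then $T$ large.

Let $I=[-1/T,1/T]$. The Cauchy–Schwarz inequality and $EV_k=1$ give

$$E\,\Xi(I)^{1/2}\ge(4\pi)^{-1/2}\int_I\Big|\int_T^{2T}e^{-its}dt\Big|\,ds\ge\frac12 .$$

A second application gives $P(\eta\in I)\ge\{E\,\Xi(I)^{1/2}\}^2/E\max\{1,\Xi(\mathbb R)\}\ge1/(4K+8)$.

*Case (A3).* Call a never-void locator *$h$-accurate* if $P(|\eta-b|\le h)\ge1-10^{-4}$ for some $b$. Call $[b-h,b+h]$ its core. For large $k$, the mean of the measurements at depth $k$ has variance at most $3L/d$. It is therefore $h$-accurate with $h=100(3L/d)^{1/2}$. We show that any $h$ up to this value can be halved.

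Fix a compactly supported Lipschitz function $\vartheta$ with $\int\vartheta=0$, equal to $1-u^2/100$ on $[-10,10]$ and with values in $[-1,0]$ elsewhere. Apply the locator to the $d$ children, obtaining $y_1,\dots,y_d$. Return the smallest maximiser of

$$\Psi(s)=d^{-1}\sum_j\vartheta\{(y_j-s)/h\}.$$

Let $b'$ be the mean of $\eta$ conditional on the core. The conditional expectation of $\vartheta\{(\eta-s)/h\}$ given the core equals $1-\{\mathrm{Var}(\eta\mid\text{core})+(s-b')^2\}/(100h^2)$ for $|s-b'|\le8h$. It is at most $0.64$ for other $s$. The continuous part of $P_X$ contributes at most $Ch^{3/2}\|f'\|_2$ to $|E\Psi|$, because $\int\vartheta=0$. Hence

$$E\Psi(b')-E\Psi(s)\ge p/500-Ch^{3/2}\qquad\text{for }|s-b'|\ge h/2 .$$

The relative Vapnik–Chervonenkis inequality [18] states that, with probability at least $1-1/d$, the empirical measure of $d$ independent points deviates on every interval $I$ by at most $C[\{P(I)\log d/d\}^{1/2}+\log d/d]$. Integration by parts then gives

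$$\sup_s|\Psi-E\Psi|\le C\big[\{(p+h)\log d/d\}^{1/2}+\log d/d\big].$$

These constants depend only on $L$. Under (A3), with $C_0$ and $d_0$ large, both this bound and $Ch^{3/2}$ are below $p/5000$. The new locator is thus $h/2$-accurate, and $h$ can be made arbitrarily small.

Now apply an $h$-accurate locator to all descendants at depth $\ell$. Take the leftmost closed interval of length $2h$ containing the most outputs. Return its centre if it contains at least $\ell^2$ outputs, and be void otherwise.

Outside an event of probability at most $4Bhd^{2\ell}+d^\ell e^{-\ell^2/8}$, two things hold. Outputs from different clones are more than $2h$ apart. Also, every clone with at least $\ell^2$ outputs has more than half of them in its shifted core. A returned interval then belongs to one clone $\mathcal C$ and meets its core, so its centre is within $2h$ of $S_{\mathcal C}+b$.

With $\rho=2h$, the supremum in (3) is therefore at most the exceptional probability plus $8Bhd^\ell$. Lemma 3(c), with the outputs in the core as marks, shows that $\mathcal C$ is the clone of $v$ with probability at least $c_2$ minus the exceptional probability. Choosing $\ell$ large and then $h$ small gives a seed with constant $c_2/2$.

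*Selection.* A locator involves finitely many edges. So an $\varepsilon/2$-seed for one law is an $\varepsilon$-seed, with half the constant, on a total variation neighbourhood of that law. Cover $\Theta$ by finitely many such neighbourhoods, and take a Lebesgue number of the cover.

By compactness, there are finitely many frequencies and a tolerance such that two members of $\Theta$ whose characteristic functions agree there within the tolerance are closer than this number. Differences along vertex-disjoint edges estimate these values within any fixed tolerance, with probability $1-O(1/n)$. This determines a suitable member of the cover. ∎

### Proof of Lemma 2

Put $a=1/20$, $\ell_i=\ell_0+i$, $m_i=\lambda^{\ell_i}$ and $u_i=\prod_{j<i}m_j^{-1/2}$. Let $k_0$ be the depth of the seed, and $k_{i+1}=k_i+\ell_i$. Define

$$s_0=2\rho/q_0,\qquad s_{i+1}=(1+m_i^{-a/2})m_i^{-1/2}s_i,\qquad r_i=m_i^{2a}s_i,$$

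$$\gamma_i=d^{-3\ell_0+6i}u_i,\qquad \delta_i=K_0\varepsilon d^{2\ell_i}u_i,\qquad q_*=\min(q_0,c_1/2),$$

where $K_0=(11+48B)/q_0$. We take $\ell_0$ large in terms of $d,p_-,q_0$, and then $\varepsilon=d^{-9\ell_0}/(27K_0)$. In particular $s_i\le2s_0u_i$, $\gamma_i\le d^{-3\ell_i}$ and $Br_i\le\delta_i$. In Steps 2 to 4, constants $C$ depend only on $d,p_-,q_0$.

*Step 1: the algorithm.* At stage $i$, a vertex holds a list of weighted points computed from the measurements $k_i$ generations below it. At stage $0$, the list is the output of the seed, with weight one.

To pass to stage $i+1$, pool the stage-$i$ lists of the descendants at depth $\ell_i$. Join any two points at distance at most $2r_i$. Replace each connected component with at least $m_i^{1-a}$ points by its weighted mean, and give it the weight $\min(\text{size},m_i^{1+a})$. Discard the other components. Erase the new list unless it has at most $d^{\ell_{i+1}}$ points, pairwise more than $10r_{i+1}$ apart.

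Any two weights that can occur at stage $i$ have ratio at most $m_i^{2a}$.

For the analysis, each list is labelled *good* or *bad*. A good list may have one *true* point, and its other points are *false*. Labels depend only on the increments, errors and randomisation used below the vertex. We prove the following by induction.

- **(H1)** The list is bad with probability at most $\gamma_i$.
- **(H2)** For every interval $I$ of length $10r_i$, the expected number of false points in $S_v+I$ is at most $\delta_i$.
- **(H3)** A true point exists with probability $q\ge q_*$. It equals $S_v+b^{(i)}+e$, where $b^{(i)}$ is a constant and $|e|\le r_i$. Its weight $W$, taken as zero if it is absent, satisfies $E(We)=0$ and $\|We\|_2\le s_iEW$.

At stage $0$, call every list good, and call its point true if $|\eta-b|\le\rho$. Let $b^{(0)}$ be the conditional mean of $\eta$ on this event. Then (3) gives (H1)–(H3).

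*Step 2: the good event.* Assume (H1)–(H3) at stage $i$, and drop the index from $\ell,m,r,s$. Put $\bar w=EW/q$. For a clone $\mathcal C$ that contributes $M_{\mathcal C}\ge1$ true points to the pool, define

$$A_{\mathcal C}=\frac{\sum W_j}{M_{\mathcal C}\bar w},\qquad \bar e_{\mathcal C}=\frac{\sum W_je_j}{M_{\mathcal C}\bar w},$$

the sums being over these points. Call the new list good if all of the following hold.

1. At most one pooled list is bad.
2. No two points of good lists are within $4r$, unless they are true points of the same clone.
3. Every clone with $M_{\mathcal C}\ge m^{1-a}/2$ has $|A_{\mathcal C}-1|\le m^{-5a}$ and $|\bar e_{\mathcal C}|\le sm^aM_{\mathcal C}^{-1/2}$.

Condition 1 fails with probability at most $(d^\ell\gamma_i)^2$. By (H2) and independence of the lists, condition 2 fails with probability at most $d^{2\ell}(d^\ell\delta_i+8Br)\le9d^{3\ell}\delta_i$.

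For condition 3, condition on the increments in the top $\ell$ generations and on which lists have true points. The pairs $(W_j,e_j)$ are then independent and identically distributed. The variables $W_j/\bar w$ have mean one and are at most $m^{2a}$. The variables $W_je_j/\bar w$ have mean zero, variance at most $qs^2$ and modulus at most $m^{4a}s$. By the Hoeffding and Bernstein inequalities, condition 3 fails with probability at most $4d^\ell\exp(-m^{2a}/3)$.

Each of the three bounds is at most $\gamma_{i+1}/3$. For the second we use the choice of $\varepsilon$, and for the third we use $\log(1/\gamma_{i+1})\le C\ell^2$. This proves (H1).

*Step 3: the new points.* On the good event, the points of good lists form groups more than $4r$ apart. Each group is either a single false point or the true points of one clone, and has diameter at most $2r$. Points of the bad list are more than $10r$ apart. Hence a component is a group with at most one extra point, or a single point of the bad list.

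Every retained component thus comes from a clone with $M_{\mathcal C}\ge m^{1-a}/2$. Write its weighted mean as $S_{\mathcal C}+b^{(i)}+e'_{\mathcal C}$. An extra point has weight at most $m^{2a}\bar w$ and lies within $3r$ of $S_{\mathcal C}+b^{(i)}$. Therefore

$$e'_{\mathcal C}=\frac{\bar e_{\mathcal C}+O(sm^{4a}/M_{\mathcal C})}{1+O(m^{-5a})},$$

and so

$$|e'_{\mathcal C}-\bar e_{\mathcal C}|\le sm^{-1/2-3a},\qquad|e'_{\mathcal C}|\le2sm^{-1/2+3a/2}\le r_{i+1}.\tag{8}$$

There are at most $d^\ell$ new points, and they are more than $r\ge10r_{i+1}$ apart. So the list is not erased. Call a new point true if it comes from the clone of $v$. By (8), the expected number of false points in an interval of length $10r_{i+1}$ is at most $12Bd^\ell r_{i+1}\le\delta_{i+1}$. This proves (H2).

*Step 4: the variance.* Let $M,\bar e,e'$ refer to the clone of $v$, and let $W'$ be the new true weight. By Lemma 3(b), a true point exists with probability at least $c_1-\gamma_{i+1}\ge q_*$. Put

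$$W^\circ=\min(M,m^{1+a})\,1\{M\ge m^{1-a}\}.$$

Then

$$E(W^\circ\bar e)=0,\qquad\|W^\circ\bar e\|_2^2\le qs^2EW^\circ,\qquad EW^\circ\ge qm(1-Cm^{-a}).$$

For the last bound, use stochastic monotonicity of $M$ in $p$ to reduce to $p=p_-$. Then apply $W^\circ\ge M-M^2/m^{1+a}-m^{1-a}$ and Lemma 3(b).

With probability at least $1-\gamma_{i+1}-d^\ell\gamma_i\ge1-2m^{-2}$, the new list is good and no pooled list is bad. In that case $W'=W^\circ$. We always have $|W'e'|+|W^\circ\bar e|\le2sm^{1+5a}$. Together with (8), this gives

$$|EW'-EW^\circ|\le1,\qquad\|W'e'-W^\circ\bar e\|_2\le2sm^{1/2-2a}.$$

Set $b^{(i+1)}=b^{(i)}+\xi$, where $\xi=E(W'e')/EW'$. Then $|\xi|\le Csm^{-1/2-2a}$. It follows that $|e'-\xi|\le r_{i+1}$, and

$$\frac{\|W'(e'-\xi)\|_2}{EW'}\le\frac{s(qEW^\circ)^{1/2}+Csm^{1/2-a}}{EW^\circ-1}\le(1+Cm^{-a})\,sm^{-1/2}\le s_{i+1}.$$

This proves (H3) and completes the induction.

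*Step 5: the output.* Given a large $k$, choose $i$ with $k_{i+1}\le k<k_{i+2}$, and put $\ell=k-k_i\asymp\sqrt k$. Pool the stage-$i$ lists at depth $\ell$ and form components as before. Return the weighted mean of the largest component if it has at least $q_*\lambda^\ell/2$ points, and be void otherwise. Break ties by a fixed ordering of the contributing descendants.

Compare this with the ideal rule that does the same using the true points grouped by clone. The two agree unless a list is bad or condition 2 fails. This has probability at most $d^{C\ell}u_i\le\bar h_k$. By Hoeffding's inequality, the probability that some eligible clone has $A_{\mathcal C}<1/2$ is also $O(\bar h_k)$.

The ideal rule returns $S_{\mathcal C}+b^{(i)}+\bar e_{\mathcal C}/A_{\mathcal C}$. Given which edges are silent, both the choice of $\mathcal C$ and the last term are independent of the nonzero increments in the top $\ell$ generations. The outcomes in which $\mathcal C$ is not the clone of $v$ therefore contribute a measure of the form $f*\nu_1$.

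Let $\nu_0$ be the contribution of the outcomes in which $\mathcal C$ is the clone of $v$ and $A_{\mathcal C}\ge1/2$. Its mass is at least $c_2/2$, by Lemma 3(c). It is supported in $[-r_i,r_i]$, and its second moment is at most $Cs_i^2\lambda^{-\ell}\le C\lambda^{-k}$. The remainder is $\nu_2$. Taking $b_k=b^{(i)}$ and enlarging the constant in $\bar h_k$ gives (4). ∎

### Proof of Theorem 1

The losses are bounded, so failure of the selection in Lemma 1 contributes $O(1/n)$. We condition on its success, here and in the next proof.

Let $\epsilon_1$ and $\epsilon_2$ be the deviations of the two averages in (6) from their means. Whenever $\varphi_G(t)\ge\kappa$,

$$|\hat\varphi_k(t)-\varphi_X(t)|\le\frac2\kappa(|\epsilon_1|+|\epsilon_2|),\qquad\text{so}\qquad E|\hat\varphi_k(t)-\varphi_X(t)|^2\le\frac C{\kappa^2N}.\tag{9}$$

Since $d^k=(\lambda^{k/2})^{2\beta}$, it follows that $E|\hat\varphi(t)-\varphi_X(t)|^2\le C(1+|t|)^{2\beta}/n$ for $|t|\le2T$. The Cauchy–Schwarz inequality and the Sobolev bound give

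$$E(\tilde p-p)^2\le C(T^{2\beta}/n+T^{-2\alpha-1}).$$

Finally,

$$\frac{\hat\varphi-\tilde p}{1-\tilde p}-\varphi_f=\frac{(\hat\varphi-\varphi_X)+(p-\tilde p)(1-\varphi_f)}{1-\tilde p}.$$

Plancherel's identity bounds the risk by $C(T^{2\beta+1}/n+T^{-2\alpha})$. ∎

### Proof of Theorem 2

Put $T=2^{j_1}$. We have $\int\psi_{j_1}\varphi_X=p+O(T^{-\alpha-1/2})$, and the first term of $\hat p$ has mean squared error $O(1/n)$.

Fix a level $j$. Write $h=2^{-j}$, $k=k(j)$ and $\Delta=\psi_j-\psi_{j-1}$. Then (5) holds on the support of $\Delta$, and $N\asymp nh^{2\beta(1+\delta)}\ge cT^{2\alpha}\ge c/h$. On this support, (6) gives

$$\hat\varphi_k-\varphi_X=(\epsilon_1-\varphi_X\epsilon_2)/\varphi_G+O(|\epsilon_1|^2+|\epsilon_2|^2).$$

After integration against $\Delta$, the remainder has mean square $O(N^{-2})=O(h/N)$.

Define the real function

$$\chi(x)=\int e^{itx}\,\frac{\Delta(t)}{\varphi_G(t)}\,dt,\qquad\text{so that}\qquad \|\chi\|_\infty\le C,\quad\|\chi\|_2^2\le Ch .$$

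The integrated linear term is an average of $N$ independent centred variables

$$\chi(D_u)-\frac12\int\{\chi(x+D_u^\circ)+\chi(x-D_u^\circ)\}\,P_X(dx).$$

Since $G$ is symmetric, Jensen's inequality bounds their variance by $4\int\chi^2d(G*P_X)$.

By (4), $G=G_0+G_1+G_2$ with the following properties. The measure $G_0$ is nonnegative, has mass at least $c$, and is supported in $[-r,r]$, where $r=2\bar h_k\le Ch^{1+\delta/2}$. The measure $G_1$ has a bounded integrable density, and $\|G_2\|\le Cr$. Therefore

$$\int\chi^2d(G*P_X)\le\sup_{|x|\le r}\chi(x)^2+Ch.\tag{10}$$

The function $(\chi*G)(x)=\int e^{itx}\Delta(t)\,dt$ is $O(|x/h|^J)$, by the moment conditions on $\psi$. Also $\|\chi*G_1\|_\infty\le C\sqrt h$ and $\|\chi*G_2\|_\infty\le Cr$. Since $(r/h)^J\le C\sqrt h$, the probability measure $H=G_0/\|G_0\|$ satisfies $|(\chi*H)(x)|\le C\sqrt h$ for $|x|\le Jr$. Now use the identity

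$$\chi=\sum_{i<J}(\delta_0-H)^{*i}*H*\chi+(\delta_0-H)^{*J}*\chi .$$

The sum is $O(\sqrt h)$ on $[-r,r]$. The last term is $O\{(r/h)^J\}$ everywhere, because $|1-\varphi_H(t)|\le r|t|$. Thus (10) is $O(h)$.

Level $j$ therefore has mean squared error $O(h/N)=O(2^{j\{2\beta(1+\delta)-1\}}/n)$. By Minkowski's inequality, the total stochastic error has mean square $O(T^{2\beta(1+\delta)-1}/n)=O(T^{-2\alpha-1})$. ∎

### Proof of Theorem 3

Let $\omega_\tau$ be the $\mathcal N(0,\tau^2)$ density, and $\omega=\omega_1$. For an increment law $P$, let $Q^k_x$ be the law of all measurements in a tree of height $k$ whose top vertex has value $x$. Write $\mu Q^k=\int Q_x^k\,\mu(dx)$.

Let $P'$ be a second increment law, and let $H_k$ be the Hellinger distance between the two resulting laws on a tree of height $k$. It does not depend on $x$, and $H_0=0$. Subadditivity over the $d$ branches, the triangle inequality and convexity give $H_{k+1}\le\sqrt d\,\{H(PQ^k,P'Q^k)+H_k\}$. Hence

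$$H_g\le\sqrt n\sum_{k<g}d^{-k/2}H(PQ^k,P'Q^k).\tag{11}$$

Fix an integer $J>\max(\beta,2)$, and let $h$ be small. Suppose that:

- $P=\bar p\,\Pi+(1-\bar p)\omega$ for some law $\Pi$, with $p_-\le\bar p\le p_-+Ch^\alpha$;
- $P'-P=h^J\Psi^{(J)}$ in the sense of distributions, with $\Psi$ supported in $[0,1]$;
- $\|\Psi\|_2+H(P,P')\le\zeta$.

We claim that

$$H_g\le C\zeta\sqrt n\,h^\beta.\tag{12}$$

In the experiment $Q^k$, reveal which edges were drawn from $\Pi$, together with their increments. Call the vertices joined to the top by such edges the *cluster*. Reveal also the value at the lower end of each normal edge leaving the cluster.

Given the revealed pattern, the information on $x$ consists of independent normal observations. There is one of variance $\sigma^2$ for each cluster vertex, and one of variance $1$ for each edge leaving the cluster. They reduce to a single observation $\mathcal N(x,\tau^2)$, where $\tau^{-2}$ is at most $\sigma^{-2}+d$ times the cluster size. Lemma 3(a) gives $E\tau^{-2J}\le C(d\bar p)^{Jk}$.

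By data processing and the Cauchy–Schwarz inequality,

$$H^2(PQ^k,P'Q^k)\le\frac{h^{2J}}{1-\bar p}\,E\!\int\frac{(\Psi*\omega_\tau^{(J)})^2}{\omega*\omega_\tau}\le\frac{h^{2J}J!\,E\tau^{-2J}}{1-\bar p}\int\frac{\Psi^2}{\omega}\le C\zeta^2\{h^2(d\bar p)^k\}^J.$$

Use this bound in (11) for $k\le k^*=2\log(1/h)/\log\lambda$, where $(d\bar p)^k\le C\lambda^k$. For $k>k^*$, use the bound $H(PQ^k,P'Q^k)\le\zeta$. Since $\lambda^J>d$, the sum is $O(\zeta d^{-k^*/2})=O(\zeta h^\beta)$. This proves (12).

*The density.* Fix a nonzero $\Psi_0\in C_c^\infty(0,1)$, take $p=p_-$, and consider

$$f_\theta(x)=\omega(x)+ch^\alpha\sum_{0\le j<\lfloor1/h\rfloor}\theta_j\Psi_0^{(J)}(x/h-j),\qquad\theta_j\in\{0,1\}.$$

For small $c$ and $h$, these laws belong to $\Theta$ and satisfy $f_\theta\ge(1-Ch^\alpha)\omega$. Neighbouring hypotheses satisfy (12) with $\zeta\le Cch^{\alpha+1/2}$. With $h=n^{-1/(2\alpha+2\beta+1)}$ and $c$ small, their Hellinger distance is at most $1$. Assouad's lemma [19] gives $R_f\ge c'h^{2\alpha}$.

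*The pointmass.* Let $P=p_-\delta_0+(1-p_-)\omega$. Let $\Psi_1$ be $x_+^{J-1}/(J-1)!$ multiplied by a smooth cutoff that equals one near zero and is supported in $(-1,1)$. Then $\Psi_1^{(J)}=\delta_0-K$ with $K\in C_c^\infty(0,1)$ and $\int K=1$. Taking $\Psi(x)=ch^{\alpha-1/2}\Psi_1(x/h)$ gives

$$P'-P=ch^{\alpha+1/2}\delta_0-ch^{\alpha-1/2}K(x/h)\,dx .$$

Since $\alpha>1/2$, we have $P'\in\Theta$ for small $c$ and $h$, and $\zeta\le Cch^\alpha$. With $h=n^{-1/(2\alpha+2\beta)}$, (12) and Le Cam's two-point bound [19] give $R_p\ge c'h^{2\alpha+1}$. ∎

### Proof of Theorem 4

*Upper bounds.* Choose $t_0$ so that $|\varphi_X(t)|\ge p_-/2$ for $|t|\ge t_0$, uniformly over $\Theta$. For such $t$, put $k=\lfloor|t|/t_0\rfloor$. In (6), replace $\hat S_k(v)$ by the mean of the measurements along a fixed descending path of $k$ vertices below $v$. Its error satisfies

$$Ee^{it\eta}=\varphi_Z(t/k)^k\prod_{j=1}^k\varphi_X(jt/k).$$

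We may thus take $\kappa=e^{-C|t|}$, and (9) gives mean squared error at most $e^{C'|t|}/n$. Using (7) with $T=c\log n$ for small $c$ proves both upper bounds.

*Lower bounds.* Let $p=p_-$ and $P=p\delta_0+(1-p)\omega$. The density $q_x^k$ of $Q_x^k$ is a finite mixture of normal densities, so it extends to an entire function of $x$. For complex $z$,

$$q_z^{k+1}=\omega_\sigma(\cdot-z)\otimes(o_z^k)^{\otimes d},\qquad o_z^k=p\,q_z^k+(1-p)b_z^k,\qquad b_z^k=\int\omega(x-z)\,q_x^k\,dx.\tag{13}$$

Each of these functions has integral one. By translation, $A_k(y)=\|q^k_{x+iy}\|_1$ does not depend on $x$. We show that

$$A_k(y)\le C\qquad\text{for }k<g,\ |y|\le y_0,\tag{14}$$

where $y_0$ is a positive constant under (B1) or (B2), and $y_0=c/g$ when $dp=1$.

From (13), $A_{k+1}\le e^{y^2/(2\sigma^2)}\{pA_k+(1-p)e^{y^2/2}\}^d$. Thus $a_k=A_k-1$ satisfies $a_0\le Cy^2$ and, while $a_k\le1$ and $|y|\le1$,

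$$a_{k+1}\le dp\,a_k+Ca_k^2+Cy^2 .$$

For $dp<1$ this stays bounded when $y$ is small. For $dp=1$ and $|y|\le c/g$, induction gives $a_k\le2C(k+1)y^2$ for $k<g$.

Now assume (B2), so that $p\le1/2$. We use a weighted $\chi^2$ recursion, in the spirit of [12], at complex arguments. Put $\|u\|_k^2=\int|u|^2/b_0^k$ and $\Lambda=(1+d+\sigma^{-2})^{1/2}$. We claim that, for $K=C_1\Lambda$ with an absolute constant $C_1$,

$$\|q_z^k\|_k^2\le Ke^{x^2/2}\qquad\text{for }z=x+iy,\ |y|\le1/\Lambda.\tag{15}$$

Let $U\sim\mathcal N(x,\Lambda^{-2})$. Its Kullback–Leibler divergence from $\mathcal N(0,1)$ is at most $\log\Lambda+x^2/2$. Jensen's inequality therefore gives, pointwise,

$$b_0^{k+1}\ge\Lambda^{-1}e^{-x^2/2}\exp(E\log q_U^{k+1}).$$

Put $\zeta=z-U$. Hölder's inequality, translation and (13) yield

$$\|q_z^{k+1}\|_{k+1}^2\le\Lambda e^{x^2/2}\exp\Big\{E\log\int\frac{|q_\zeta^{k+1}|^2}{q_0^{k+1}}\Big\}=\Lambda e^{x^2/2}\exp\Big\{\frac{E|\zeta|^2}{\sigma^2}+d\,E\log\int\frac{|o_\zeta^k|^2}{o_0^k}\Big\}.$$

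We have $o_0^k\ge b_0^k/2$. By the Cauchy–Schwarz inequality, $\|b_\zeta^k-b_0^k\|_k^2\le e^{|\zeta|^2}-1$. If (15) holds at level $k$, then

$$\int\frac{|o_\zeta^k|^2}{o_0^k}\le1+2\|o_\zeta^k-o_0^k\|_k^2\le1+16p^2Ke^{(\operatorname{Re}\zeta)^2/2}+4(e^{|\zeta|^2}-1).$$

Here $\operatorname{Re}\zeta\sim\mathcal N(0,\Lambda^{-2})$, $|\operatorname{Im}\zeta|\le1/\Lambda$ and $\Lambda^2\ge3$. So the exponent in braces is at most $C_2+32dp^2K$, with $C_2$ absolute.

Take $C_1=e^{C_2+1}$, and take $c_0$ so small that (B2) implies $32dp^2K\le1$. Then (15) holds at level $k+1$. The same computation without the factor $o^k$ proves it at level $0$. Since $A_k(y)\le\|q_{iy}^k\|_k$, we obtain (14).

Finally, let $\epsilon=cT^{-\alpha-1/2}$ and $c_T=\int_{-T}^T\omega$, and put

$$P'=P+\epsilon\Big\{c_T\delta_0-e^{-x^2/2}\,\frac{\sin Tx}{\pi x}\,dx\Big\}.$$

The function in braces has Fourier transform $1_{[-T,T]}*\omega$, and $\epsilon T\to0$. Hence $P'\in\Theta$ for small $c$ and large $T$. The two pointmasses differ by $\asymp T^{-\alpha-1/2}$, and the two densities differ by $\asymp T^{-\alpha}$ in $L^2$.

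For any event $\mathcal E$, put $F(x)=e^{-x^2/2}Q_x^k(\mathcal E)$. Shifting the contour and using (14) shows that its Fourier transform satisfies $|\varphi_F(t)|\le Ce^{-y_0|t|}$. Therefore

$$|(P'-P)Q^k(\mathcal E)|=\epsilon\Big|(c_T-1)F(0)+\frac1{2\pi}\int_{|t|>T}\varphi_F(t)\,dt\Big|\le C\big(e^{-T^2/2}+y_0^{-1}e^{-y_0T}\big).$$

The recursion behind (11) holds for total variation, with $d$ in place of $\sqrt d$. So the total variation distance between the two data laws is at most $Cn(e^{-T^2/2}+y_0^{-1}e^{-y_0T})$. This tends to zero for $T=3y_0^{-1}\log n$.

Le Cam's bound now gives $R_f\ge c'T^{-2\alpha}$ and $R_p\ge c'T^{-2\alpha-1}$. We have $T\asymp\log n$ under (B1) or (B2), and $T\asymp(\log n)^2$ when $dp_-=1$. ∎
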